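\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\psc}{p_{\mathrm{sc}}}
\newcommand{\msc}{m_{\mathrm{sc}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}

\title[Poisson statistics of group circulant matrices]{Poisson fluctuation of eigenvalues of symmetric group circulant matrices and dense random Cayley graphs}
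\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the energy-averaged local eigenvalue statistics of symmetric circulant matrices over a finite group $\Gamma$, with independent, suitably normalised entries whose moments are bounded. The multiplicities forced by symmetry are removed. If the entries have bounded Fisher information, we show that the statistics are Poisson whenever the sum of the degrees of the irreducible characters is much larger than $|\Gamma|^{1/2}$. For Gaussian entries this condition is also necessary. If, in addition, most eigenvalues come from representations of degree at least $|\Gamma|^{1/3+\varepsilon}$, no smoothness of the entries is needed. As a consequence, random Cayley graphs of fixed edge density have exponentially distributed level spacings for the symmetric groups and for all non-abelian finite simple groups other than $\mathrm{PSL}_2(q)$, as the order of the group tends to infinity.
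\end{abstract}

\maketitle

\noindent{\bf Keywords:} Group circulant matrix, random Cayley graph, Poisson statistics, level spacing, loop equation, eigenstate thermalization.

\section{Introduction and main results}

The eigenvalues $\lambda_k$ of a random Hermitian matrix can be examined through the sums $\sum_k f(\lambda_k)$. A fixed test function $f$ gives the global fluctuation. A test function supported on a window that holds only a bounded number of eigenvalues gives the \emph{local statistics}, such as the law of the gap between neighbours. Two kinds of local behaviour are classical: the sine processes of Wigner and Dyson, in which the eigenvalues repel, and the Poisson process, in which they behave like independent points.

For symmetric circulant matrices the global picture is well developed. The limiting spectral distribution is Gaussian \cite{BM}. Central limit theorems for linear statistics were studied by Adhikari and Saha \cite{AS} for Gaussian entries, and by Maurya and Saha \cite{MS} for independent entries with bounded moments. A circulant matrix is a convolution operator on a cyclic group, and the definition makes sense on any finite group \cite{Di}. Limiting spectral distributions in this generality were found by Meckes \cite{Me} for abelian groups, and by Adamczak \cite{Ad} for non-Hermitian matrices over non-abelian groups.

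With entries $0$ and $1$, symmetric group circulants are the adjacency matrices of Cayley graphs. Lafferty and Rockmore \cite{LR} computed the spectra of random $4$-regular Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$, of $S_{10}$ and of cyclic groups, and observed Poisson spacings. The usual explanation goes back to Rosenzweig and Porter \cite{RP}: the matrix splits into blocks, one for each irreducible representation, and a superposition of many independent spectra is Poisson. Rivin and Sardari \cite{RS} conjectured that the statistics of different blocks are indeed independent. For Gaussian entries the blocks are exactly independent \cite{Ad,BKMZ}. For other entries they are not, and the decorrelation is needed on a scale far \emph{below} the eigenvalue spacing of any one block. Bulk universality for a single block gives no information on that scale. In this article we prove Poisson statistics for dense matrices with non-Gaussian entries.

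Let $\Gamma$ be a finite group of order $N$. All limits are taken along a sequence of groups with $N\to\infty$. Given a real input sequence $\{X_g\}_{g\in\Gamma}$ with $X_{g^{-1}}=X_g$, the \emph{symmetric $\Gamma$-circulant matrix} is
$$SC_\Gamma=\frac1{\sqrt N}\big(X_{gh^{-1}}\big)_{g,h\in\Gamma}.$$
For a cyclic group this is the matrix considered in \cite{MS}. We assume throughout that the variables attached to different pairs $\{g,g^{-1}\}$ are independent, and that
\begin{equation}\label{cond}
\E X_g=0,\qquad \E X_g^2=1\ \text{ if } g^2\ne e,\qquad \E|X_g|^k\le\alpha_k\ \text{ for all } k,
\end{equation}
with constants $\alpha_k$ independent of $g$ and $N$. The elements of $\cI=\{g:g^2=e\}$ play the role of the diagonal of a Wigner matrix, and their natural variance is $2$. We put $\cJ=\{g\in\cI:\E X_g^2\neq2\}$.

For an irreducible unitary representation $\rho$ of degree $d_\rho$, define the \emph{block}
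$$H_\rho=\frac1{\sqrt N}\sum_{g\in\Gamma}X_g\,\rho(g).$$
Then $SC_\Gamma$ is unitarily equivalent to the direct sum of $d_\rho$ copies of each $H_\rho$. Let $\beta_\rho=1,2,4$ according as $\rho$ is real, complex or quaternionic. The blocks $H_\rho$ and $H_{\bar\rho}$ have the same spectrum, and every eigenvalue of a quaternionic block is doubled. We remove these forced multiplicities. Let $\Lambda$ be the set of irreducible representations up to equivalence and complex conjugation. Put $n_\rho=d_\rho/2$ if $\beta_\rho=4$ and $n_\rho=d_\rho$ otherwise. Each $\rho\in\Lambda$ contributes $n_\rho$ \emph{levels} $\lambda_{\rho,1}\le\dots\le\lambda_{\rho,n_\rho}$. We write
$$D=\sum_{\rho\in\Lambda}n_\rho,\qquad \nu_\rho=\frac{n_\rho}D,$$
and let $\lambda_1\le\dots\le\lambda_D$ be all the levels. Up to a factor at most $2$, $D$ is the sum of the character degrees of $\Gamma$.

We say that the levels have \emph{Poisson statistics with density $p$} if, for every $w\in L^1(\mathbb R)$ and every integrable $h:\mathbb R\to[0,1]$,
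\begin{equation}\label{poisson}
\int w(E)\prod_{i=1}^D\Big(1-h\big(D(\lambda_i-E)\big)\Big)\,dE\ \longrightarrow\ \int w(E)\,e^{-p(E)\int h}\,dE\qquad\text{in probability.}
\end{equation}
Thus one sample of the matrix, seen from a random energy $E$ at the scale $1/D$, looks like a Poisson process of intensity $p(E)$. As we check in Section \ref{sec:cor}, \eqref{poisson} implies the exponential spacing law: for every bounded interval $I$ and every $x>0$,
\begin{equation}\label{spacing}
\frac1D\,\#\Big\{i:\ \lambda_i\in I,\ \lambda_{i+1}-\lambda_i>\frac xD\Big\}\ \longrightarrow\ \int_Ip(E)\,e^{-xp(E)}\,dE\qquad\text{in probability.}
\end{equation}

To describe $p$, call the sequence of groups \emph{regular} if the limits
$$\nu(\beta,n)=\lim\sum_{\rho:\ \beta_\rho=\beta,\ n_\rho=n}\nu_\rho$$
exist. Every sequence has a regular subsequence. Let $p_{\beta,n}$ be the one-point marginal of the probability density proportional to $\prod_{a<b}|x_a-x_b|^\beta e^{-\beta n\sum x_a^2/4}$ on $\mathbb R^n$, and let $\psc(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}$. Put
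\begin{equation}\label{density}
p=\nu_\infty\,\psc+\sum_{\beta,n}\nu(\beta,n)\,p_{\beta,n},\qquad \nu_\infty=1-\sum_{\beta,n}\nu(\beta,n).
\end{equation}
Our first result treats entries with a density.

\begin{theorem}\label{thm:smooth}
Consider a regular sequence of finite groups such that
\begin{equation}\label{many}
D/\sqrt N\to\infty .
\end{equation}
Suppose that \eqref{cond} holds, that $|\cJ|=O(\sqrt N)$, and that the $X_g$ have densities $f_g$ whose Fisher information $4\int((\sqrt{f_g})')^2$ is uniformly bounded. Then the levels of $SC_\Gamma$ have Poisson statistics with the density \eqref{density}.
\end{theorem}

For cyclic groups $D\sim N/2$, $|\cI|\le2$, and $p$ is the standard normal density. Our second result allows discrete entries.

\begin{theorem}\label{thm:general}
Consider a sequence of finite groups satisfying \eqref{many} and, for some fixed $\varepsilon>0$,
\begin{equation}\label{large}
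\sum_{\rho:\ d_\rho<N^{1/3+\varepsilon}}\nu_\rho\to0 .
\end{equation}
Then for every input sequence satisfying \eqref{cond}, the levels of $SC_\Gamma$ have Poisson statistics with density $\psc$.
\end{theorem}

\begin{corollary}\label{cor:cayley}
Let $\Gamma$ run through symmetric groups, or through non-abelian finite simple groups other than the groups $\mathrm{PSL}_2(q)$, with $N\to\infty$. Fix $a\in(0,1)$. Form a Cayley graph of $\Gamma$ by choosing each pair $\{g,g^{-1}\}$, $g\ne e$, independently with probability $a$, and divide its adjacency matrix by $\sqrt{a(1-a)N}$. Then the number of distinct eigenvalues is $(1+o(1))D$ in probability, and the distinct eigenvalues obey the spacing law \eqref{spacing} with $p=\psc$.
\end{corollary}

\begin{remark}
Condition \eqref{many} is necessary already for Gaussian entries; see Remark \ref{rem:sharp}. It fails, for example, for the affine groups of finite fields. Discrete entries need some further condition on the group. Indeed, for $\Gamma=(\mathbb Z/2)^k$ and $X_g=\pm\sqrt2$ we have $D=N$, while all levels lie in $\sqrt{2/N}\,\mathbb Z$. We do not claim that the exponent $1/3$ is optimal. Cyclic groups and $\mathrm{PSL}_2(q)$ are covered by Theorem \ref{thm:smooth} but not by Theorem \ref{thm:general}. Graphs of bounded degree are not treated.
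\end{remark}

In Section \ref{sec:smooth} we prove Theorem \ref{thm:smooth}. We do not compute correlation functions at the scale $1/D$. We show that one typical level can be displaced by many multiples of $1/D$, with the other blocks held fixed, at almost no cost in total variation. This reduces \eqref{poisson} to a law of large numbers at the spacing of the individual blocks, which needs only the decorrelation of \emph{two} blocks. For that we use the characterisation of the sine processes by Bourgade and Huang \cite{BH}. In Section \ref{sec:general} we prove Theorem \ref{thm:general}. There a Gaussian component supplies the displacement, and we descend through finitely many scales, adding and removing this component at each one. In Section \ref{sec:cor} we prove Corollary \ref{cor:cayley}.

\section{Proof of Theorem \ref{thm:smooth}}\label{sec:smooth}

The lemmas of this section will also be used for Theorem \ref{thm:general}. We assume only \eqref{cond} and \eqref{many} unless we say otherwise. Since $\sum_\rho\nu_\rho d_\rho\le N/D$ and $d_\rho\le\sqrt N$, we have $\max\nu_\rho\to0$. Choose $\omega\to\infty$ with $\omega\le\log N$ and $\omega\sqrt N/D\to0$, and put
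$$d_+=\omega N/D=o(\sqrt N).$$
By Markov's inequality, the blocks with $d_\rho>d_+$ have total weight $o(1)$. We fix a set $\Lambda'\subset\{\rho:d_\rho\le d_+\}$ with $\sum_{\Lambda'}\nu_\rho\to1$.

We shall often use the following observation. For functions $h_\rho,\tilde h_\rho$ with values in $[0,1]$,
\begin{equation}\label{L1}
\int\Big|\prod_{\rho,a}\big(1-h_\rho(\lambda_{\rho,a}-E)\big)-\prod_{\rho,a}\big(1-\tilde h_\rho(\lambda_{\rho,a}-E)\big)\Big|\,dE\le\sum_\rho n_\rho\int|h_\rho-\tilde h_\rho| .
\end{equation}
In particular, the blocks outside $\Lambda'$ can be ignored in \eqref{poisson}.

When $\rho$ is fixed we drop it from the notation. We write $\av A=d^{-1}\Tr A$, and use $\|\cdot\|$ and $\hs\cdot$ for the operator and Hilbert--Schmidt norms. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The notation $x\lesssim y$ means $x\le Cy$ with $C$ independent of $N$, $\rho$ and $g$. Sums over $g$ run over one representative of each pair $\{g,g^{-1}\}$. We put $|t|_2=(\sum_gt_g^2)^{1/2}$ and $\partial_g=\partial/\partial X_g$. Then $H=\sum_gX_gZ_g$, where
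$$Z_g=\frac{\rho(g)+\rho(g)^*}{\sqrt N},\ v_g=1\quad(g\notin\cI),\qquad Z_g=\frac{\rho(g)}{\sqrt N},\ v_g=2\quad(g\in\cI).$$
Here $v_g$ is the natural variance of $X_g$.

Let $\iota=1,0,-1$ for $\beta=1,2,4$. If $\iota\ne0$, there is a unitary $J$ with $J^T=\iota J$ such that $A^\sharp=JA^TJ^{-1}$ satisfies $\rho(g)^\sharp=\rho(g)^{-1}$. Every function of $H$ is then fixed by $\sharp$. If $\iota=0$, the terms containing $\sharp$ below are absent. Schur's orthogonality relations \cite{Se} take the following form.

\begin{result}\label{res:schur}
For all matrices $A,B$,
$$\sum_gv_gZ_gAZ_g=\av A+\frac\iota dA^\sharp,\qquad \sum_gv_g\Tr(Z_gA)\Tr(Z_gB)=\frac1d\Tr A\big(B+|\iota|B^\sharp\big).$$
The second sum is zero if its two factors $Z_g$ belong to different elements of $\Lambda$. Also $|\cI|\le2D$, by the Frobenius--Schur count of involutions.
\end{result}

In particular,
\begin{equation}\label{frame}
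\|Z_g\|\le\frac2{\sqrt N},\qquad\sum_g|\Tr Z_gA|^2\le\frac2d\hs A^2,\qquad\sum_gZ_gAZ_g\le2\av A\quad\text{for }A\ge0 .
\end{equation}
If the $X_g$ are Gaussian with variances $v_g$, the blocks are independent. Each is then an isotropic Gaussian vector in the space of Hermitian matrices fixed by $\sharp$ (of all Hermitian matrices if $\iota=0$), with variance $(1+|\iota|)/d$ in every direction. Its levels have the joint density used to define $p_{\beta,n}$.

\begin{definition}
A function $Y\ge0$ of the input sequence is \emph{$g$-stable} if $Y(X')\le C(1+|X_g'-X_g|)^CY(X)$ whenever $X$ and $X'$ differ only at the pair $\{g,g^{-1}\}$. The constant $C$ must not depend on $N$.
\end{definition}

Sums, products, maxima and positive powers of stable functions are stable. If $|\partial_gF|\lesssim Y$ and $Y$ is stable, then so is $|F|+Y$.

\begin{lemma}\label{lem:ibp}
Let $F$ be smooth and bounded, and let $Y$ be $g$-stable. If $|\partial_g^2F|\le Y$, then
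$$|\E[X_gF]-\E[X_g^2]\,\E[\partial_gF]|\lesssim\E Y .$$
If instead $|\partial_gF|\le Y$, then $|\E[X_gF]|\lesssim\E Y$.
\end{lemma}

\begin{proof}
Let $Y^0$ be the value of $Y$ when $X_g$ is set to zero. It is independent of $X_g$. Taylor expansion about $X_g=0$, stability and \eqref{cond} bound both left sides by $C\E Y^0$. Stability also gives $\E Y^0\cdot\E(1+|X_g|)^{-C}\lesssim\E Y$.
\end{proof}

Let $z=E\pm i\eta$ with $|E|\le2$ and $c/d\le\eta\le10$, where $c>0$ is fixed. Put $G=(H-z)^{-1}$, $m=\av G$, and
$$\psi=\frac1{d\eta},\qquad\zeta=\frac1{\sqrt N\eta}\le\psi,\qquad K=1+|m(z)|+\sum_{j\ge1}2^{-j/3}\im m(E+i2^j\eta),$$
$$e_g=\av{|G|Z_g|G|Z_g},\qquad t_g=|\av{Z_gG}|+e_g,\qquad u_g=|\partial_gm|+\frac{e_g}\eta,\qquad\Theta=\sum_{g\in\cJ}e_g .$$
Since $\|Z_g\|\lesssim\eta$, changing $X_g$ by $x$ changes $(H-E)^2+\eta^2$ by at most a factor $C(1+x^2)$ in the operator order. By operator monotonicity the same is true of $|G|^a$ for $0<a\le2$. Moreover,
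$$|\partial_gm|\le2\zeta|\im m|,\qquad|\partial_g\av{Z_gG}|\le e_g,\qquad|\partial_g^2m|\le2e_g/\eta .$$
Hence $K,e_g,t_g,u_g$ and $\Theta$ are $g$-stable. From $|m'|\le|\im m|/\eta$ we also get
\begin{equation}\label{mono}
K(E+i\eta)\le(\eta'/\eta)\,K(E+i\eta')\qquad\text{for }\eta\le\eta'.
\end{equation}

\begin{lemma}\label{lem:loop}
We have
\begin{equation}\label{sums}
|e|_2\lesssim K^{3/2}\zeta\sqrt\eta,\quad|t|_2\lesssim K^{3/2}\psi\sqrt\eta,\quad|u|_2\lesssim K^{3/2}\psi/\sqrt\eta,\quad u_g\lesssim K\zeta,\quad u_g^2\lesssim Ke_g/\eta .
\end{equation}
Let $P=1+zm+m^2$. Suppose $\Phi$ is smooth and bounded, with $|\Phi|\le Y_0$, $|\partial_g\Phi|\le Y_{1,g}$ and $|\partial_g^2\Phi|\le Y_{2,g}$, where the majorants are $g$-stable. Then
\begin{multline}\label{loop}
\Big|\E\Big[\Big(P+\frac\iota dm'\Big)\Phi\Big]-\sum_gv_g\E\big[\av{Z_gG}\,\partial_g\Phi\big]\Big|\\
\lesssim\E\Big[(K^2\zeta+\Theta)Y_0+\sum_g(e_gY_{1,g}+t_gY_{2,g})+\sum_{g\in\cJ}t_gY_{1,g}\Big].
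\end{multline}
\end{lemma}

\begin{proof}
A dyadic decomposition of the spectrum around $E$ gives, for $4/3\le a\le2$,
$$\av{|G|^a}\lesssim\sum_{j\ge0}(2^j\eta)^{1-a}\im m(E+i2^j\eta)\le K\eta^{1-a}.$$
By the Cauchy--Schwarz inequality,
$$e_g^2\le\av{|G|^{4/3}Z_g|G|^{4/3}Z_g}\,\av{|G|^{2/3}Z_g|G|^{2/3}Z_g}.$$
The last factor is at most $4\av{|G|^{4/3}}/N$. So \eqref{frame} gives $|e|_2^2\le8\av{|G|^{4/3}}^3/N$, which is the first bound in \eqref{sums}. The next two follow from it and from \eqref{frame} with $A=G$ and $A=G^2$. The last two follow from $|\partial_gm|\le2K\zeta$, $e_g\le4K/(N\eta)$ and $|\av{Z_gG^2}|^2\le\av{|G|^2}\,e_g$.

Apply the three lines theorem to $w\mapsto|G|^{3w/4}Z_g|G|^{3w/4}$, with the operator norm on $\re w=0$ and the Hilbert--Schmidt norm on $\re w=1$. (Trace inequalities of this kind are used in \cite{BvH}.) At $w=2/3$ it gives
$$|\av{(Z_gG)^3}|\le\|Z_g\|\,\av{|G|^{3/2}Z_g|G|^{3/2}Z_g}.$$
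The right side is stable, and by \eqref{frame} its sum over $g$ is $O(K^2\zeta)$.

Now write $1+zm=\sum_gX_g\av{Z_gG}$ and apply Lemma \ref{lem:ibp} to $F=\av{Z_gG}\Phi$. We have
$$\partial_gF=-\av{(Z_gG)^2}\Phi+\av{Z_gG}\partial_g\Phi,\qquad
\partial_g^2F=2\av{(Z_gG)^3}\Phi-2\av{(Z_gG)^2}\partial_g\Phi+\av{Z_gG}\partial_g^2\Phi .$$
Replacing $\E X_g^2$ by $v_g$ costs $O(\sum_{g\in\cJ}\E|\partial_gF|)$. By Result \ref{res:schur}, $\sum_gv_g\av{(Z_gG)^2}=m^2+\iota m'/d$. This gives \eqref{loop}.
\end{proof}

\begin{lemma}\label{lem:moment}
For every even $q\ge4$ and $1/d\le\eta\le10$, we have $\|P\|_q\lesssim\|\psi K^2+\Theta\|_q$. Moreover, there is $\delta_q>0$ with the following property. If
\begin{equation}\label{absorb}
\|\psi K^2+\Theta\|_q\le1+\delta_q\|K\|_{2q}^2
\end{equation}
at all points $E+i\eta'$ with $\eta\le\eta'\le1$, then $\|K(E+i\eta)\|_{2q}\lesssim1$.
\end{lemma}

\begin{proof}
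Put $\Delta=\psi K^2+\Theta$ and $\tilde P=|P|+\Delta$. The function $\tilde P$ is stable, since $|\partial_gP|\lesssim K^2\zeta\le\Delta$. Apply \eqref{loop} to $\Phi=\bar P|P|^{q-2}$. Up to constants we may take
$$Y_0=\tilde P^{q-1},\qquad Y_{1,g}=Ku_g\tilde P^{q-2},\qquad Y_{2,g}=(Ke_g/\eta)\tilde P^{q-2}+K^2u_g^2\tilde P^{q-3}.$$
By \eqref{sums}, each of $K\sum e_gu_g$, $K\sum t_gu_g$ and $K\sum t_ge_g/\eta$ is $O(K^4\psi^2)$, and $K^2\sum t_gu_g^2\lesssim K^6\psi^3$. Also $|m'|/d\le K\psi$. Therefore
$$\E|P|^q\lesssim\sum_{j=1}^3\E\big[\Delta^j\tilde P^{q-j}\big],$$
and H\"older's inequality proves the first claim.

For the second, let $M=\sup_{\eta'\ge\eta}\|1+|m(E+i\eta')|\|_{2q}$, which is finite. At all these points $\|K\|_{2q}\lesssim M$. We have $|m|^2\lesssim1+|P|$ for $\eta'\le1$ and $|m|\le1$ for $\eta'\ge1$. Hence $M^2\le C+C\delta_qM^2$, and $M\lesssim1$ if $\delta_q$ is small.
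\end{proof}

The next two lemmas are proved under the following hypothesis.
\begin{itemize}
\item[(H)] We have $|\cJ|=o(N)$. For all $c>0$ and $q$, $\|\Theta\|_q\to0$ uniformly for $\rho\in\Lambda'$, $c/d_\rho\le\eta\le10$ and $E$ in compact subsets of $(-2,2)$.
\end{itemize}
Under (H), \eqref{absorb} holds for $\eta\ge L/d$ with $L$ a large constant. By \eqref{mono}, $K$ then has bounded moments of all orders for $\eta\ge c/d$.

If $|\cJ|=O(\sqrt N)$, then $\Theta\le4|\cJ|K/(N\eta)\lesssim K\zeta$. So \eqref{absorb} again holds for $\eta\ge L/d$, and $K$ has bounded moments. Since $\zeta\lesssim d_+/\sqrt N\to0$, hypothesis (H) holds in the setting of Theorem \ref{thm:smooth}.

We shall use the following case of \cite[Theorem 1.9]{BH}. Here $\mathrm{Sine}_\beta$ is the bulk limit of the Gaussian $\beta$-ensemble. It is a simple stationary point process, normalised to have intensity $1/\pi$.

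\begin{result}\label{res:BH}
Let $\beta\in\{1,2,4\}$ and $s(w)=b+\sum_{a\le n}(x_a-w)^{-1}$, where the real number $b$, the integer $n$ and the random points $x_a$ depend on $N$. Suppose that for every $k\ge1$, uniformly for $w_1,\dots,w_k$ in compact subsets of $\mathbb C\setminus\mathbb R$,
$$\E\Big[\Big(\frac{2-\beta}\beta s'(w_1)+s(w_1)^2+1\Big)\prod_{j=2}^ks(w_j)+\frac2\beta\sum_{j=2}^k\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}\prod_{l\ne1,j}s(w_l)\Big]\to0 .$$
Then $\sum_a\delta_{x_a}$ converges in distribution to $\mathrm{Sine}_\beta$ in the vague topology.
\end{result}

\begin{lemma}\label{lem:two}
Assume \textup{(H)}. Fix $E\in(-2,2)$ and $\tau\in(0,1]$. Let $\rho\in\Lambda'$ depend on $N$, with $\beta_\rho=\beta$ and $d_\rho\to\infty$. Then the points $\pi\psc(E)n_\rho(\lambda_{\rho,a}-E)$ converge to $\mathrm{Sine}_\beta$, and $\E\im m_\rho(E+i\tau/d_\rho)\to\pi\psc(E)$. If $\sigma\in\Lambda'\setminus\{\rho\}$ and $d_\sigma\le d_\rho$, then
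$$\Cov\big(\im m_\rho(E+i\tau/d_\rho),\ \im m_\sigma(E+i\tau/d_\sigma)\big)\to0 .$$
\end{lemma}

\begin{proof}
Let $\Psi=1$, or let $\Psi=\varphi(\im m_\sigma(E+i\tau/d_\sigma))$ where $\varphi\ge1$ is smooth and bounded with bounded derivatives. Put $r=\pi\psc(E)$, $z(w)=E+w/(rn_\rho)$ and
$$s(w)=\big(m_\rho(z(w))+E/2\big)/r .$$
Apply \eqref{loop} to the block $\rho$ at $z(w_1)$, with $\Phi=\Psi\prod_{j\ge2}s(w_j)$.

Since $r^2=1-E^2/4$ and $\iota/d=(2-\beta)/(\beta n)$,
$$P+\frac\iota dm'=r^2\Big(s^2+1+\frac{2-\beta}\beta s'\Big)+O(K/n).$$
By Result \ref{res:schur}, $\sum_gv_g\av{Z_gG}\partial_g\Psi=0$, and
$$\sum_gv_g\av{Z_gG}\,\partial_gs(w_j)=-\frac{2r^2}\beta\,\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}.$$

To estimate the error, let $K_*$ and $\Theta_*$ be the sums of $K$ and $\Theta$ over the finitely many spectral parameters involved, in both blocks. Write $d=d_\rho$. As $d_\sigma\le d$, \eqref{sums} provides stable majorants with
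$$Y_0\lesssim K_*^C,\qquad|Y_1|_2\lesssim K_*^C\sqrt d,\qquad|Y_2|_2\lesssim K_*^C\frac{d^{3/2}}{\sqrt N},\qquad\sum_{g\in\cJ}Y_{1,g}^2\lesssim K_*^Cd\,\Theta_* .$$
So the right side of \eqref{loop} is at most $C\E[K_*^C(d/\sqrt N+\Theta_*+\Theta_*^{1/2})]=o(1)$. By Result \ref{res:BH}, the rescaled levels converge to $\mathrm{Sine}_\beta$ under the probability measure $\Psi\,d\PP/\E\Psi$.

For fixed $y>0$ and $L\ge y$, the points outside $[-L,L]$ contribute $O(L^{-1}\im s(iL))$ to $\im s(iy)$. The variables $\im s(iL)$ have moments bounded uniformly in $L$. Hence the mean of $\im s(iy)$ under this measure tends to its value for $\mathrm{Sine}_\beta$, which is $1$. In other words,
$$\E\big[\Psi\,(\im m_\rho(E+i\tau/d_\rho)-r)\big]\to0 .$$
Take $\Psi=1$, and then take for $\varphi$ smooth truncations of $1+x$ on $[0,\infty)$. The moment bounds allow us to remove the truncation.
\end{proof}

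Let $\mu_\rho=n_\rho^{-1}\sum_a\delta_{\lambda_{\rho,a}}$, and let $\theta_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel. Thus $(\mu_\rho*\theta_y)(E)=\pi^{-1}\im m_\rho(E+iy)$. Call a level of the block $\rho$ \emph{$\kappa$-isolated} if all other levels of that block are at distance greater than $\kappa/n_\rho$ from it. Given scales $y_\rho>0$, we consider three properties.
\begin{itemize}
\item[(S)] The expected number of levels of blocks in $\Lambda'$ that are not $\kappa$-isolated, divided by $D$, tends to $0$ as $N\to\infty$ and then $\kappa\to0$.
\item[(L)] $\E\int\big|\sum_{\rho\in\Lambda'}\nu_\rho\,\mu_\rho*\theta_{y_\rho}-p\big|\,dE\to0$.
\item[(M)] For every fixed $L$,
$$\sum_{\rho\in\Lambda'}\nu_\rho\sup_{|y|\le Ly_\rho}\ \sup_\Phi\Big|\E\int\big(\Phi(\lambda+y)-\Phi(\lambda)\big)\,\mu_\rho(d\lambda)\Big|\to0 .$$
Here $\Phi$ ranges over all measurable functions of $\lambda$ \emph{and of the other blocks} $(H_\sigma)_{\sigma\in\Lambda\setminus\{\rho\}}$ with $|\Phi|\le1$.
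\end{itemize}

\begin{lemma}\label{lem:top}
Assume \textup{(H)}, and let the sequence of groups be regular. Then \textup{(S)} holds. If $\tau=\tau_N\to0$ sufficiently slowly, then \textup{(L)} holds with $y_\rho=\tau/d_\rho$.
\end{lemma}

\begin{proof}
Choose $n_0\to\infty$ so slowly that the blocks in $\Lambda'$ with $n_\rho>n_0$ have total weight tending to $\nu_\infty$. We call these blocks large. By the central limit theorem and Result \ref{res:schur}, two distinct blocks of fixed types $(\beta,n)$ converge jointly to independent Gaussian blocks. This statement and Lemma \ref{lem:two} hold along every sequence of blocks, and therefore uniformly in the blocks.

First fix $\tau$, and let $Q$ be the sum in (L). Let $p_\tau$ be obtained from \eqref{density} by convolving each $p_{\beta,n}$ with the corresponding $\theta_{\tau/d}$. Recall that $\max\nu_\rho\to0$. Computing means and variances, we see that the part of $Q(E)$ coming from a fixed type converges in $L^2$ to the corresponding part of $p_\tau(E)$. For $|E|<2$, the part coming from the large blocks converges in $L^2$ to $\nu_\infty\psc(E)$. So $\E(p_\tau(E)-Q(E))_+\to0$ for every $E$. As $\int Q\le1=\int p_\tau$, dominated convergence gives
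\begin{equation}\label{scheffe}
\E\int|Q-p_\tau|\le2\,\E\int(p_\tau-Q)_+\to0 .
\end{equation}
Since $p_\tau\to p$ in $L^1$ as $\tau\to0$, we obtain (L).

For a fixed type, (S) holds because the levels of a Gaussian block are almost surely distinct. For a large block, the fraction of $\kappa$-isolated levels is the integral over $E$ of their number in $(E,E+1/n_\rho)$. By Lemma \ref{lem:two} and Fatou's lemma, the lower limit of its expectation is at least the integral over $(-2,2)$ of the corresponding expectation for the dilated sine process. This process is simple, so the integral tends to $\int\psc=1$ as $\kappa\to0$.
\end{proof}

We now come to the criterion for Poisson statistics. As in the Stein--Chen method \cite{Ch}, the proof examines the configuration seen from one of its points.

\begin{lemma}\label{lem:criterion}
Assume \textup{(S)}, \textup{(L)} and \textup{(M)}, with $Dy_\rho\to\infty$ and $n_\rho y_\rho\to0$ uniformly on $\Lambda'$. Let $h_\rho:\mathbb R\to[0,1]$ satisfy $D\int h_\rho\to c$ uniformly on $\Lambda'$, and
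$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \max_{\rho\in\Lambda'}D\int_{|x|>Ly_\rho}h_\rho=0 .$$
Then for every $w\in L^1$,
$$\int w(E)\prod_{\rho\in\Lambda'}\prod_a\big(1-h_\rho(\lambda_{\rho,a}-E)\big)\,dE\to\int w\,e^{-cp}\qquad\text{in probability.}$$
\end{lemma}

\begin{proof}
Let $L\to\infty$ so slowly that (M) still holds and $L\max n_\rho y_\rho\to0$. By \eqref{L1} we may assume that $h_\rho$ is supported in $[-Ly_\rho,Ly_\rho]$. It is enough to consider bounded, compactly supported $w$ such that $p$ is bounded on $\{w\ne0\}$.

For $0\le t\le1$, put $U_t(E)=\prod_{\rho,a}(1-th_\rho(\lambda_{\rho,a}-E))$. Fix $T\in[0,1]$ and define the bounded random variable
$$R=\int w\Big(U_T-1+cp\int_0^TU_t\,dt\Big)dE=\int_0^T\!\!\int w\,(\partial_tU_t+cpU_t)\,dE\,dt .$$
A superscript $\rho$ will mean that the factors of the block $\rho$ are omitted. Then
\begin{equation}\label{omit}
\int|U_t-U_t^\rho|\,dE\lesssim\nu_\rho,\qquad|R-R^\rho|\lesssim\nu_\rho=o(1).
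\end{equation}
We claim that $\E R^2\to0$. All errors below are uniform in $t$.

\smallskip\noindent\textbf{Step 1.} If $\lambda_{\rho,a}$ is $\kappa$-isolated and $h_\rho(\lambda_{\rho,a}-E)\ne0$, then for large $N$ all other factors of this block equal $1$. Each level that is not isolated contributes $O(1/D)$ to $\int|\partial_tU_t|\,dE$. Put $\Phi_\rho(E)=R^\rho w(E)U_t^\rho(E)$. By (S) and \eqref{omit},
$$-\E\Big[R\int w\,\partial_tU_t\Big]=\sum_\rho n_\rho\int h_\rho(x)\,\E\int\Phi_\rho(\lambda-x)\,\mu_\rho(d\lambda)\,dx+o(1).$$

\smallskip\noindent\textbf{Step 2.} The function $\Phi_\rho$ is bounded and depends only on the other blocks. By (M), the last sum equals $c\sum_\rho\nu_\rho\E\int\Phi_\rho\,d\mu_\rho+o(1)$. The kernel $\theta_{y_\rho}$ has mass $O(1/L)$ outside $[-Ly_\rho,Ly_\rho]$. So, by (M) again, the sum also equals
$$c\sum_\rho\nu_\rho\,\E\int\Phi_\rho(E)\,(\mu_\rho*\theta_{y_\rho})(E)\,dE+o(1).$$

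\smallskip\noindent\textbf{Step 3.} The $\kappa$-isolated levels contribute at most $C/(n_\rho y_\rho)+C/\kappa$ to $\mu_\rho*\theta_{y_\rho}$ at any point. By \eqref{omit}, they contribute at most $C/(Dy_\rho)+C\nu_\rho/\kappa=o(1)$ to $\int|U_t-U_t^\rho|\,\mu_\rho*\theta_{y_\rho}$. The remaining levels are negligible by (S). We may therefore replace $\Phi_\rho$ by $RwU_t$. By (L), the expression becomes $c\,\E[R\int wpU_t]+o(1)$. Integrating over $t$ proves the claim.

\smallskip
Thus $\int wU_T=\int w-c\int_0^T\!\int wpU_t\,dE\,dt+o(1)$ in $L^2$. The same relation applies to $wp,wp^2,\dots$. Iterating it $k$ times produces the first $k$ terms of the series for $\int we^{-cTp}$, with remainder $O(C^k/k!)+o(1)$. Take $T=1$, let $N\to\infty$, and then let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Take $y_\rho=\tau/d_\rho$, where $\tau\to0$ so slowly that Lemma \ref{lem:top} applies and $\tau D/\sqrt N\to\infty$. It remains to verify (M).

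Let $\chi_\rho$ be the character of $\rho$. Put $\chi=\chi_\rho$ if $\chi_\rho$ is real, and $\chi=\chi_\rho+\bar\chi_\rho$ otherwise. By Schur orthogonality, the translation
$$X_g\longmapsto X_g+\frac{y\,d_\rho}{\sqrt N}\,\chi(g)$$
adds $y$ times the identity to $H_\rho$ and leaves every other block in $\Lambda$ unchanged. Its Euclidean length is at most $2|y|d_\rho$.

Let $I_0$ bound the Fisher information. Then $\int(\sqrt{f_g(x+v)}-\sqrt{f_g(x)})^2dx\le I_0v^2/4$. The squared Hellinger distance is subadditive over independent coordinates. So the translation changes the expectation of any function bounded by $1$ by at most $2\sqrt{I_0}\,|y|d_\rho$. For $|y|\le Ly_\rho$ this is $O(L\tau)=o(1)$, which proves (M). Now apply Lemma \ref{lem:criterion} with $h_\rho(x)=h(Dx)$.
\end{proof}

\begin{remark}\label{rem:sharp}
Let the $X_g$ be Gaussian with variances $v_g$, and suppose that $D=O(\sqrt N)$. Since $\max d_\rho\ge N/(2D)$, some block has $n_\rho\to\infty$ and, along a subsequence, $\nu_\rho\to\nu_*>0$. For $|E|<2$, the number of its levels in $[E,E+x/D]$ converges to a count for a dilated sine process. This number is independent of the other blocks.

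Suppose \eqref{poisson} held for some $p$. Take expectations with $h=t\mathbf 1_{[0,x]}$, and pass to weak limits in $E$ for the other blocks. For almost every $E$, a Poisson variable would then be the sum of the sine count and an independent variable. By Raikov's theorem, the sine count would be a translated Poisson variable. It takes the value $0$ with positive probability, so its variance would equal its mean. This is false for large $x$, because the variance grows only logarithmically. Hence \eqref{many} is necessary.
\end{remark}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

Put $d_-=N^{1/3+\varepsilon}$ and $\Lambda'=\{\rho:d_-\le d_\rho\le d_+\}$. By \eqref{large}, this set has weight tending to $1$, the sequence is regular, and $p=\psc$. For $\rho\in\Lambda'$ we have
\begin{equation}\label{inv}
\frac{|\cI|}N\le\frac{2D}N\le\frac{2\log N}{d_\rho}.
\end{equation}
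For deterministic $y$, we write $Y\prec y$ if $\|Y\|_q\le C_{q,\delta}N^\delta y$ for all $q$ and all $\delta>0$. Such bounds will be uniform for $\rho\in\Lambda'$, for energies in any fixed compact subset of $(-2,2)$, and for inputs satisfying \eqref{cond} with given constants.

We use the Ornstein--Uhlenbeck generator
$$\cL=\frac12\sum_g\big(v_g\partial_g^2-X_g\partial_g\big).$$
By Lemma \ref{lem:ibp}, if $|\partial_g^3F|\le Y_g$ with $Y_g$ stable, then
\begin{equation}\label{stationary}
|\E\cL F|\lesssim\sum_g\E Y_g+\sum_{g\in\cI}\E|\partial_g^2F| .
\end{equation}

The first lemma shows that a typical entry moves a level by about $(Nd)^{-1/2}$, instead of the trivial $N^{-1/2}$. It is an eigenstate thermalization bound of the type proved for Wigner matrices in \cite{CES}. The use of characteristics follows \cite{CEH}, and the induction on scales follows \cite{BK}. Because of \eqref{stationary}, we need to move only the spectral parameter and not the matrix.

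\begin{lemma}\label{lem:eth}
Let $A$ be a deterministic Hermitian matrix with $\Tr A=0$ and $\|A\|\le1$. Then $\Tr(|G|A|G|A)\prec d$ for $\eta\ge c/d$. Moreover, \textup{(H)} holds.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Until the end of Step 4 we consider only $\eta\ge d^{-1+\delta}/2$.

\smallskip\noindent\textbf{Step 1. The local law.} By \eqref{inv}, $\Theta\lesssim K\psi\log N$. So \eqref{absorb} holds, and Lemma \ref{lem:moment} gives $K\prec1$ and $P\prec\psi$. Let $\msc$ be the Stieltjes transform of $\psc$. Then $P=(m-\msc)(m-1/\msc)$. In the upper half-plane above the bulk, $\im m>0$ and $\im(1/\msc)\le-c'<0$. Therefore
\begin{equation}\label{local}
m-\msc\prec\psi .
\end{equation}
We also have
\begin{equation}\label{dyadic}
|G|\lesssim1+\sum_{j\ge0:\ 2^j\eta\le1}\im G(E+i2^j\eta),
\end{equation}
and hence $\av{|G|}\prec1$.

\smallskip\noindent\textbf{Step 2. The global scale.} We claim that $Y=\Tr GA\prec1$ when $\eta$ is bounded below. In that case $1+|Y|$ is stable. By \eqref{frame}, the stable sequences $|\Tr Z_gGA|+d/N$ and $|\partial_gY|+d/N$ have bounded $\ell^2$ norms. A trace of a product of bounded matrices and $k$ factors $Z_g$ is $O(dN^{-k/2})$.

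Since $\Tr A=0$, we have $zY=\sum_gX_g\Tr Z_gGA$. By Result \ref{res:schur},
$$\sum_gv_g\partial_g\Tr Z_gGA=-mY+O(1).$$
Multiply the first identity by $\bar Y|Y|^{q-2}$, with $q\ge4$ even, and apply Lemma \ref{lem:ibp}. The bounds just listed, $d\le\sqrt N$ and \eqref{inv} give
$$\big|\E[(z+m)|Y|^q]\big|\lesssim\log N\cdot\E(1+|Y|)^{q-1}.$$
The imaginary part of $z+m$ has a fixed sign and modulus at least $\eta$. This proves the claim.

\smallskip\noindent\textbf{Step 3. Characteristics.} Let $z_1,z_2$ lie in either half-plane, and let them move according to $\dot z=-\msc(z)-z/2$. Any point over a compact part of the bulk is reached, after a small fixed time $t_0$, from a point whose distance to the real axis is bounded below. The path stays over a slightly larger compact set, and $|\im z|$ decreases at a speed bounded below. Put $G_i=G(z_i)$ and $\eta=\min_i|\im z_i|$, and define $\psi,\zeta$ with this $\eta$. Then
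\begin{equation}\label{integral}
\int_0^{t_0}\psi^{1/4}\eta^{-1}\,dt\lesssim1 .
\end{equation}

Let $R=|G_1|+|G_2|$, $B=R^{1/2}AR^{1/2}$ and $B_g=R^{1/2}Z_gR^{1/2}$. We consider two cases.
\begin{itemize}
\item[]\textbf{Case I.} $Y=\Tr G_1A$, $z_2=z_1$, and $S=(1+\av R)^2\hs B$.
\item[]\textbf{Case II.} $Y=\Tr G_1AG_2A$, and $S=(1+\av R)^2\hs B^2$.
\end{itemize}
In both cases $S$ is stable. By \eqref{frame},
\begin{equation}\label{Bg}
\|B_g\|\lesssim\zeta,\qquad\hs{B_g}^2\lesssim\frac{d\av R}{N\eta},\qquad\sum_g\hs{B_g}^2\le2d\av R^2,\qquad\Big\|\sum_gB_g^2\Big\|\lesssim\frac{\av R}\eta .
\end{equation}
Each derivative $\partial_g^kY$ is a sum of boundedly many traces of products. A product contains $k$ factors $B_g$ and one (Case I) or two (Case II) factors $B$, separated by contractions $O$ that do not depend on $g$. In particular, $|\partial_g^4Y|\lesssim y_g$ for the stable function
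$$y_g=\zeta^2\hs{B_g}^2\,S/(1+\av R)^2 .$$
We claim that $y_g+|\partial_g^kY|\lesssim\sqrt\psi\,S$ for $1\le k\le3$, and that
\begin{equation}\label{derivs}
\begin{gathered}
\sum_g\big(|\partial_gY|^2+|\partial_g^2Y|^2\big)\lesssim\frac{\sqrt\psi}\eta S^2,\qquad
\sum_g\big(|\partial_g^3Y|+y_g\big)\lesssim\frac{\sqrt\psi}\eta S,\\
\sum_{g\in\cI}|\partial_g^2Y|\lesssim\log N\,\frac{\sqrt\psi}\eta S .
\end{gathered}
\end{equation}
The pointwise bounds follow from the first two estimates in \eqref{Bg}. Together with \eqref{inv}, these also bound the sum over $\cI$. Next, $\partial_gY=\Tr Z_gM$ with $\hs M\lesssim S/\eta$, so \eqref{frame} bounds the sum of $|\partial_gY|^2$. The sums of $y_g$ and of $|\partial_g^2Y|^2\lesssim Sy_g$ are bounded by the third estimate in \eqref{Bg}, since $d\zeta^2\le\psi/\eta$.

For third derivatives, the last estimate in \eqref{Bg} gives $\sum_g\hs{BOB_g}^2\lesssim\av R\hs B^2/\eta$, and likewise for $B_gOB$. In Case I a trace is at most $\hs{BOB_g}\,\|B_g\|\,\hs{B_g}$. Its sum over $g$ is $O(S\zeta\sqrt{d/\eta})$, and $\zeta\sqrt{d/\eta}\le\sqrt\psi/\eta$. In Case II at least two of the three factors $B_g$ are adjacent. So a trace is at most $\hs{BOB_g}\,\|B_g\|\,\hs{B_gO'B}$, with sum $O(S\zeta/\eta)$. This proves \eqref{derivs}.

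By Result \ref{res:schur} and $GHG=G+zG^2$,
$$(\partial_t+\cL)G=\tfrac12G+(m-\msc)G^2+\frac\iota dG^3 .$$
In Case II, $(\partial_t+\cL)Y$ contains in addition the term
$$\sum_gv_g\Tr(\partial_gG_1\,A\,\partial_gG_2\,A)=\frac1d(\Tr G_1G_2A)^2+\frac\iota d\Tr\big((G_1AG_2)^\sharp G_2AG_1\big).$$
The last summand is $O(S\psi/\eta)$. In Case I we use $|\Tr G^2A|+\eta|\Tr G^3A|\lesssim\hs G\hs B$. In both cases we obtain
$$|(\partial_t+\cL)Y|\lesssim|Y|+\frac{\sqrt\psi}\eta\tilde S,\qquad
\tilde S=\Big(\log N+\sum_i\frac{|m-\msc|(z_i)}\psi\Big)S+\mathbf 1_{\mathrm{II}}\,\eta^2|\Tr G_1G_2A|^2,$$
where $\mathbf 1_{\mathrm{II}}$ indicates a term present only in Case II.

Take $F=|Y|^q$ with $q\ge4$ even, and write $\frac d{dt}\E F=\E(\partial_t+\cL)F-\E\cL F$. We bound the last term by \eqref{stationary}. For this we use the stable majorants $|Y|+\sqrt\psi S$ for $Y$, and $\sum_{j=k}^3|\partial_g^jY|+y_g$ for $\partial_g^kY$. By \eqref{derivs} and Young's inequality,
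\begin{align*}
\frac d{dt}\E|Y|^q&\lesssim\E|Y|^q+\frac{\sqrt\psi}\eta\sum_{j=1}^3\E\big[\tilde S^j(|Y|+\sqrt\psi\tilde S)^{q-j}\big]\\
&\lesssim\Big(1+\frac{\psi^{1/4}}\eta\Big)\Big(\E|Y|^q+\E(\psi^{1/12}\tilde S)^q\Big).
\end{align*}
By \eqref{integral} and Gronwall's inequality,
\begin{equation}\label{gronwall}
\|Y(t_0)\|_q\lesssim\|Y(0)\|_q+d^{-\delta/12}\sup_t\|\tilde S(t)\|_q .
\end{equation}

\smallskip\noindent\textbf{Step 4. Induction on the scale.} Consider the assertion that, over every compact part of the bulk,
\begin{equation}\label{hyp}
\Tr(|G_1|A|G_2|A)\prec d\qquad\text{whenever }|\im z_1|,|\im z_2|\ge d^{-\alpha}.
\end{equation}
It is trivial for $\alpha=0$. Put $\delta'=\delta/100$, and assume \eqref{hyp} for some $\alpha\le1-\delta-\delta'$. For $\eta\le\eta'$ we have
\begin{equation}\label{Gmono}
|G(E+i\eta)|\le(\eta'/\eta)\,|G(E+i\eta')| .
\end{equation}
Hence $\hs B^2\prec d^{1+2\delta'}$ for $\eta\ge d^{-\alpha-\delta'}/2$. In this range, Case I of \eqref{gronwall}, Step 2 and \eqref{local} give $\Tr GA\prec\sqrt d$.

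It follows that $\Tr G_1G_2A\prec\sqrt d/\eta$ for $\eta\ge d^{-\alpha-\delta'}$. Indeed, this trace is a divided difference of $\Tr GA$. If $|z_1-z_2|$ is less than a small multiple of $\eta$ we use Cauchy's formula, and otherwise we bound the two terms separately.

So in Case II we have $\tilde S\prec d^{1+2\delta'}$. As $Y(0)=O(d)$, \eqref{gronwall} gives $\Tr G_1AG_2A\prec d$ for all choices of half-planes. Thus $\Tr(\im G_1\,A\,\im G_2\,A)\prec d$. Together with \eqref{dyadic} and $\Tr(\im G\,A^2)\prec d$, this proves \eqref{hyp} for $\alpha+\delta'$.

After finitely many steps we reach $\alpha\ge1-2\delta$. By \eqref{Gmono}, $\Tr(|G|A|G|A)\prec d^{1+4\delta}$ for $\eta\ge c/d$. Since $\delta$ is arbitrary, the first claim follows.

\smallskip
Similarly, \eqref{mono} gives $K\prec1$ for $\eta\ge c/d$. Write $Z_g^\circ=Z_g-\av{Z_g}$. By \eqref{frame},
\begin{equation}\label{trace}
\sum_g\av{Z_g}^2\le2/d^2 .
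\end{equation}
Applying the first claim to $\sqrt NZ_g^\circ/4$, we get $\Theta\prec|\cI|/N+1/(d^2\eta)\prec1/d$. With \eqref{inv}, this proves (H).
\end{proof}

Let $\xi$ be an independent Gaussian input sequence with variances $v_g$, and put
$$X^s=e^{-s/2}X+\sqrt{1-e^{-s}}\,\xi,\qquad s\ge0 .$$
All the $X^s$ satisfy \eqref{cond} with common constants. So Lemmas \ref{lem:top} and \ref{lem:eth} apply to $X^s$ for any $s$ depending on $N$, and hence uniformly in $s$. The next lemma replaces the translation used for Theorem \ref{thm:smooth}. Translating a whole block would now be too costly, so we move a single level.

\begin{lemma}\label{lem:move}
Suppose that $s\le1$, and that $d_\rho y_\rho\to0$ and $d_\rho y_\rho^2/s\to0$ uniformly on $\Lambda'$. Then \textup{(M)} holds for the input $X^s$.
\end{lemma}

\begin{proof}
Condition on $X$ and on the other blocks of $\xi$. The block $H=H_\rho$ of $X^s$ is then an isotropic Gaussian vector, with some mean $H^0$ and variance $\sigma^2\asymp s/d$ in every direction. The function $\Phi$ in (M) is now deterministic. Since we are bounding a total variation norm, we may take $\Phi$ smooth.

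Let $\lambda_a$ be a level of this block, and let $\Pi_a$ be its spectral projection. Put $\Xi_a=\sum_{b\ne a}(\lambda_a-\lambda_b)^{-2}$. Take a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $M\ge1$, consider the vector field
$$V=\phi_a\Pi_a,\qquad\phi_a=\phi\big(\Xi_a/(Mn^2)\big).$$
It is smooth, because it vanishes unless $\lambda_a$ is separated from the other levels. Also $\partial_V\lambda_a=\phi_a$.

Let $T$ be the reduced resolvent at $\lambda_a$. The derivative of $\Pi_a$ in a direction $A$ is $-TA\Pi_a-\Pi_aAT$. So the linear map $\nabla\Pi_a$ has Hilbert--Schmidt norm $O(\Xi_a^{1/2})$. By the Hoffman--Wielandt inequality, $|\nabla\Xi_a|\lesssim\Xi_a^{3/2}$. Thus $|V|^2\le2$ and $\hs{\nabla V}^2\lesssim Mn^2$.

Gaussian integration by parts gives $\E[\partial_VF]=\E[F\,\delta(V)]$, where
$$\delta(V)=\sigma^{-2}\Tr V(H-H^0)-\operatorname{div}V,\qquad\E\,\delta(V)^2\le\sigma^{-2}\E|V|^2+\E\hs{\nabla V}^2 .$$
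Taking $F=\Phi(\lambda_a+x)$, we obtain $|\E[\phi_a\Phi'(\lambda_a+x)]|\lesssim\sqrt{d/s}+\sqrt Mn$. Integrate over $x$ and remove the conditioning. This gives
$$\big|\E[\Phi(\lambda_a+y)-\Phi(\lambda_a)]\big|\lesssim|y|\big(\sqrt{d/s}+\sqrt Mn\big)+\PP(\Xi_a>Mn^2).$$
For $|y|\le Ly_\rho$, the first term tends to $0$.

The $\kappa$-isolated levels are $\kappa/n$-separated from each other and from every other level. Hence the sum of $\Xi_a$ over these levels is $O(n^3/\kappa^2)$. At most $Cn/(M\kappa^2)$ of them can have $\Xi_a>Mn^2$. Average over $a$ and $\rho$ and use (S). Letting $N\to\infty$, $M\to\infty$ and $\kappa\to0$, in this order, proves (M).
\end{proof}

By Lemma \ref{lem:top}, we can choose $\tau\to0$ with $\tau\ge1/\log N$ and $\tau D/\sqrt N\to\infty$, such that (L) holds with $y_\rho=\tau/d_\rho$ uniformly over all the inputs $X^s$. Put
$$y_\rho(\ell)=\min\{\ell,\tau/d_\rho\},\qquad\gamma=\tfrac1{10}\min\{\varepsilon,\tfrac1{12}\}.$$
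The last lemma removes the Gaussian component. It is a continuity estimate in the manner of \cite{BY}, but at a resolution finer than the spacing of every block.

\begin{lemma}\label{lem:compare}
Let $\ell\ge1/D$ and $s\le N^{3\gamma}\min\{\ell^2d_+,1/d_-\}$. Fix $c_1,\dots,c_k\ge0$, and put
$$F=e^{-Q},\qquad Q=\sum_{\rho\in\Lambda'}\nu_\rho\sum_{i=1}^kc_i\im m_\rho(z_{\rho,i}),$$
where $\im z_{\rho,i}\asymp y_\rho(\ell)$ and the real parts lie in a fixed compact subset of $(-2,2)$. Then $\E F(X^s)-\E F(X)\to0$, uniformly in these points and in the input $X$.
\end{lemma}

\begin{proof}
Fix a block and one of its points $z$, and write $y=y_\rho(\ell)\le1/d$. Let $G_0$ be the resolvent at $\re z+i/d$, and define
$$f_g=d^{-1}\big(\Tr|G_0|Z_g^\circ|G_0|Z_g^\circ\big)^{1/2}+|\av{Z_g}| .$$
This function is $g$-stable. By Lemma \ref{lem:eth}, $f_g\prec(Nd)^{-1/2}+|\av{Z_g}|$.

We have $|G|\le(1+\|G\|/d)|G_0|$. So $B_g=|G|^{1/2}Z_g|G|^{1/2}$ satisfies
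$$\hs{B_g}\le(d+\hs G)f_g,\qquad\|B_g\|\lesssim f_g/y .$$
Using $\hs G^2=d\im m/\im z$, we find for $1\le j\le3$ that
$$|\partial_g^jm|\lesssim d^{-1}\hs G\,\hs{B_g}\,\|B_g\|^{j-1}\lesssim(1+\im m)(f_g/y)^j .$$
Let $b_g$ be the maximum of $f_g/y$ over all blocks and points. Then $|\partial_g^jQ|\lesssim(1+Q)b_g^j$, and so $|\partial_g^jF|\lesssim b_g^j$. The function $b_g$ is stable. There are at most $N$ blocks, so $b_g\prec b+r_g$ with the deterministic quantities
$$b=\max_{\rho\in\Lambda'}\frac1{y_\rho(\ell)\sqrt{Nd_\rho}},\qquad r_g=\max_{\rho\in\Lambda'}\frac{|\av{Z_g}|}{y_\rho(\ell)} .$$

Apply Lemma \ref{lem:ibp} to $\partial_gF$, using its first part if $r_g\le b$ and its second part if $r_g>b$. With \eqref{trace} and $|\cI|\le2D$, this gives
$$|\E\cL F|\prec Nb^3+Db^2+\sum_{\rho\in\Lambda'}\big(d_\rho y_\rho(\ell)\big)^{-2}.$$
The same bound holds for each input $X^t$, and $\frac d{dt}\E F(X^t)=\E\cL F(X^t)$. It remains to multiply the right side by $s$.

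We have $b\prec\ell^{-1}(Nd_-)^{-1/2}+(d_+/N)^{1/2}$ and $(d_\rho y_\rho(\ell))^{-2}\prec(d_\rho\ell)^{-2}+1$. For the terms containing $\ell$ we use $s\le N^{3\gamma}\ell^2d_+$, and for the others $s\le N^{3\gamma}/d_-$. Note also that
$$\ell^{-1}\le D,\qquad Dd_+\prec N,\qquad d_+\le\sqrt N,\qquad\sum_{\Lambda'}d_\rho^{-2}\le2D/d_-^3,\qquad|\Lambda'|\le N/d_-^2 .$$
We obtain
$$|\E F(X^s)-\E F(X)|\prec N^{3\gamma}\Big(\frac{N^{1/2}}{d_-^{3/2}}+\frac{N^{1/4}}{d_-}+\frac1{d_-}+\frac N{d_-^3}\Big).$$
Since $d_-=N^{1/3+\varepsilon}$, the right side is at most a negative power of $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\ell_j=N^{j\gamma}/D$ and
$$Q_j=\sum_{\rho\in\Lambda'}\nu_\rho\,\mu_\rho*\theta_{y_\rho(\ell_j)},\qquad s_j=N^\gamma\max_{\rho\in\Lambda'}d_\rho\,y_\rho(\ell_{j+1})^2 .$$
Then $s_j\le N^{3\gamma}\min\{\ell_j^2d_+,1/d_-\}\le1$. So a Gaussian component of time $s_j$ gives (M) at the scales $y_\rho(\ell_{j+1})$, by Lemma \ref{lem:move}. By Lemma \ref{lem:compare}, it can be removed at the finer scales $y_\rho(\ell_j)$. For $j\ge1$ we have $Dy_\rho(\ell_j)\to\infty$ and $d_\rho y_\rho(\ell_j)\to0$ uniformly.

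\smallskip\noindent\textbf{Step 1.} We prove by downward induction on $j\ge1$ that
\begin{equation}\label{Lj}
\E\int|Q_j-\psc|\,dE\to0\qquad\text{uniformly over the inputs }X^t,\ t\ge0 .
\end{equation}
For $j\ge1/\gamma$ we have $y_\rho(\ell_j)=\tau/d_\rho$, and \eqref{Lj} holds by the choice of $\tau$.

Assume \eqref{Lj} for $j+1$, and let $t$ depend on $N$ arbitrarily. The input $X^{t+s_j}$ has the same law as $(X^t)^{s_j}$. It therefore satisfies (S), (L) and (M) at the scales $y_\rho(\ell_{j+1})$. For $c=1,2$, apply Lemma \ref{lem:criterion} with
$$h_\rho=1-\exp\big(-c\,\theta_{y_\rho(\ell_j)}/D\big).$$
Here $D\int h_\rho\to c$, because $Dy_\rho(\ell_j)\to\infty$. We get $\int w\,\E e^{-cQ_j}\to\int we^{-c\psc}$ for the input $X^{t+s_j}$. By Lemma \ref{lem:compare}, the same holds for $X^t$ if $w$ is supported in a compact set $I\subset(-2,2)$. Expanding the square, we find
$$\int_I\E\big(e^{-Q_j}-e^{-\psc}\big)^2dE\to0 .$$
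So $Q_j\to\psc$ in measure over the bulk. As $\int Q_j\le1$, the argument in \eqref{scheffe} proves \eqref{Lj}.

\smallskip\noindent\textbf{Step 2.} Let $f$ be a finite linear combination, with positive coefficients, of translated Poisson kernels. Put $h=1-e^{-f}$. By Step 1 with $j=1$, Lemma \ref{lem:criterion} applies to the input $X^{s_0}$, with scales $y_\rho(\ell_1)$ and $h_\rho(x)=h(Dx)$. So for this input
$$W=\int w(E)\exp\Big(-\sum_{\rho\in\Lambda'}\sum_af\big(D(\lambda_{\rho,a}-E)\big)\Big)dE$$
converges in probability to the right side of \eqref{poisson}.

Suppose $w$ has compact support in $(-2,2)$. For large $N$ we have $y_\rho(\ell_0)=1/D$. So the exponential above, and the product of two such exponentials at different energies, are of the form treated in Lemma \ref{lem:compare} with $\ell=\ell_0$. Hence $\E W$ and $\E W^2$ have the same limits for $X$ as for $X^{s_0}$. This proves \eqref{poisson} for $X$, for these $h$ and $w$.

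Such functions $f$ are dense among the non-negative functions in $L^1$. By \eqref{L1}, the conclusion extends to every integrable $h:\mathbb R\to[0,1]$. Finally, (L) shows that only $o(D)$ levels are expected outside any fixed neighbourhood of $[-2,2]$. Hence \eqref{poisson} also holds when $w$ is bounded and supported away from $[-2,2]$. The two classes of weights span a dense subspace of $L^1$, which completes the proof.
\end{proof}

\section{Proof of Corollary \ref{cor:cayley}}\label{sec:cor}

We first justify the spacing law.

\begin{lemma}\label{lem:spacing}
The convergence \eqref{poisson} implies \eqref{spacing}.
\end{lemma}

\begin{proof}
Let $V(x)$ be the measure of the set of $E\in I$ for which $(E,E+x/D)$ contains no level. By \eqref{poisson} with $h=\mathbf 1_{(0,x)}$, we have $V(x)\to\int_Ie^{-xp}$ in probability. Let $n(x)$ be the left side of \eqref{spacing}. Each gap inside $I$ contributes $(\lambda_{i+1}-\lambda_i-x/D)_+$ to $V(x)$. So $-V'(x)=n(x)+O(1/D)$ almost everywhere, where the error comes from the endpoints of $I$. As $n$ is non-increasing, for $0<\delta<x$,
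$$\frac{V(x)-V(x+\delta)}\delta-O(1/D)\le n(x)\le\frac{V(x-\delta)-V(x)}\delta+O(1/D).$$
Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

For groups of Lie type we use the bound on class numbers in \cite{FG}, and a weak form of the bound on character degrees in \cite{LMT}.

\begin{result}\label{res:lie}
Consider a finite group of Lie type arising from a simple, simply connected algebraic group of rank $r$ and dimension $\Delta$, with parameter $q$. (For the Suzuki and Ree groups, $q$ is the square root of the size of the field.) It has at most $Cq^r$ conjugacy classes, and its character degrees are at most $Crq^{(\Delta-r)/2}$. Here $C$ is an absolute constant.
\end{result}

\begin{proof}[Proof of Corollary \ref{cor:cayley}]
Let $k$ be the number of conjugacy classes of $\Gamma$. For \eqref{large} it suffices that $kN^{1/3+\varepsilon}=o(D)$. By the classification of finite simple groups, there are two cases for large $N$.

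\smallskip\noindent\textbf{Case I. Symmetric and alternating groups.} All representations of $S_n$ are real. So $D=|\cI|$, which is at least $e^{c\sqrt n}\sqrt{n!}$ for large $n$ \cite{CHM}. The sum of the character degrees of $A_n$ is at least half of that of $S_n$. For both groups $k=e^{O(\sqrt n)}=N^{o(1)}$. Hence \eqref{many} and \eqref{large} hold.

\smallskip\noindent\textbf{Case II. Groups of Lie type.} The group $\Gamma$ is the quotient of a group as in Result \ref{res:lie} by a centre of order at most $r+1$. The order formulas give $q^\Delta/r\lesssim N\lesssim q^\Delta$. Therefore
$$D\ge\frac N{2\max d_\rho}\gtrsim r^{-2}q^{(\Delta+r)/2},\qquad\frac D{\sqrt N}\gtrsim r^{-2}q^{r/2}\to\infty .$$
This proves \eqref{many}, also for $\mathrm{PSL}_2(q)$. For every other family $\Delta\ge4r$. Then $D/k\gtrsim r^{-2}q^{(\Delta-r)/2}\ge N^{3/8-o(1)}$, and \eqref{large} holds for any $\varepsilon<1/24$.

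\smallskip
Let $S$ be the random generating set. Put $X_e=0$ and $X_g=(\mathbf 1_{g\in S}-a)/\sqrt{a(1-a)}$ for $g\ne e$. This input satisfies \eqref{cond}, so Theorem \ref{thm:general} applies to it. In every non-trivial representation, the normalised adjacency matrix differs from $H_\rho$ by one and the same scalar, of order $N^{-1/2}$. The trivial representation contributes a single level. Neither change affects \eqref{poisson}.

Lemma \ref{lem:spacing} now gives \eqref{spacing} for the levels of the graph. The left side of \eqref{spacing} is unchanged when coinciding levels are identified. Taking $I=[-2,2]$ and $x\to0$ shows that there are $(1+o(1))D$ distinct eigenvalues.
\end{proof}

\end{document}
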